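# The Exact Price of Communication in High-rate Streaming Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how soon a network of processors can find the principal eigenvector of a fast data stream when it can afford only a limited number of vector sums. The data are Gaussian in $\mathbb R^d$ with one spike of strength $\theta$. Suppose the network performs one sum per $B$ samples, as the distributed Krasulina methods of Raja and Bajwa do. For every $1\le B=o(d)$, we show that an estimate better than a random guess first becomes possible after

$$(1+o(1))\,\frac{d}{\theta^2}\,B\,\big(1-d^{-1/B}\big)$$

samples. The lower bound permits adaptive weights, local iterates, arbitrary short messages, and a coordinator with unlimited memory and computing power. A preconditioned Krasulina method attains it. Consequently, the optimal speed-up from $N$ nodes that share one sum per iteration is $1/(1-d^{-1/N})$, so the first $o(\log d)$ nodes give no speed-up. These results follow from one formula for general communication schedules, which also shows that one early vector sum is worth $\log d$ samples.

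## 1 Introduction

When samples arrive faster than one processor can handle them, the stream can be split over a network. Inner products and scalar arithmetic are then cheap, because they run in parallel. The expensive operation is summing $d$-dimensional vectors across the network. We ask how much statistical efficiency is lost in *principal component analysis* (PCA) when this operation is rationed.

### 1.1 PCA from a Stream Split over a Network

Raja and Bajwa (2020) distribute the method of Krasulina (1969). At a common unit vector $v$, the nodes use one vector sum to form

$$\xi=(I-vv^{\mathsf T})\,\frac1B\sum_{i=1}^B\langle x_i,v\rangle x_i$$

from $B$ fresh samples, and then move $v$ in the direction $\xi$. The method is called D-Krasulina when $B$ equals the number of nodes $N$, and DM-Krasulina for larger mini-batches. They prove an error of $O(1/Bt)$ after $t$ iterations, which is a linear speed-up as $t\to\infty$.

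In high dimension, a long period comes first in which the iterate is almost orthogonal to the target. For covariance $I+\theta qq^{\mathsf T}$, their bound drops below one only after $\Omega(d^3)$ iterations. Two other results suggest how much room there is. Batch PCA, which sees every sample, starts to work at $d/\theta^2$ samples. Oja's rule with its best constant step size starts to work at $d\log d/\theta^2$ samples (Dey, 2026). We show that communication determines where the optimum lies between these values.

### 1.2 Our Contributions

Let $\kappa(t)$ be the number of vector sums allowed by the time $t$ samples have been processed.

1. As long as $\kappa(T)$ stays a constant fraction below $d/\theta^2$, no protocol achieves squared correlation with $q$ larger than
$$d^{-1+o(1)}\exp\Big(\sum_{t\le T}\frac{\theta^2}{d-\theta^2\kappa(t)}\Big)$$
after $T$ samples (Theorem 1).

2. We give a protocol that attains this bound until the bound reaches one, after which its error tends to zero (Theorem 2). It spends only $O(\log d)$ sums on Krasulina directions. The others publish individual samples, which build a preconditioner.

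3. We deduce the optimal speed-up, the largest usable mini-batch, and the minimum time in terms of the streaming, processing, and communication rates (Corollary 1). We also find the optimal trade-off between samples and total communication (Corollary 2).

### 1.3 Related Work

**Batch PCA.** The threshold $d/\theta^2$ is the transition of Baik, Ben Arous and Péché (2005). Paul (2007) and Benaych-Georges and Nadakuditi (2012) describe the sample eigenvector. Onatski, Moreira and Hallin (2013) and Perry et al. (2018) establish the threshold's statistical optimality. This is the known endpoint $B=1$ of our result.

**Stochastic approximation for PCA.** Jain et al. (2016), Allen-Zhu and Li (2017), and Gu et al. (2026) give near-optimal error rates without communication constraints. Ben Arous, Gheissari and Jagannath (2021) identify the $d\log d$ search phase of online gradient descent, and Arnaboldi et al. (2024) study its dependence on batch size. The closest result is by Dey (2026), who finds the exact threshold of constant-step Oja iterations and remarks that its best constant equals that of batch PCA. These thresholds concern particular iterations. Our formula holds for a whole class of protocols and connects the two constants.

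**Query and communication lower bounds.** Simchowitz, El Alaoui and Recht (2018) bound the number of adaptive products with one fixed matrix. Boutsidis, Woodruff and Zhong (2016) treat worst-case distributed inputs, and Shamir (2014) treats sparse PCA under information constraints. These results do not locate the threshold studied here. In our setting the coordinator can hold order $d^2$ real numbers, and order $d$ nats of information about $q$, before any estimate correlates with $q$.

**Borrowed techniques.** Induction on the overlap with a truncated likelihood follows Simchowitz et al. (2018). Hypercontractivity is a standard tool for short messages (Gavinsky et al., 2007). We view Fisher–Bingham laws as conditioned Gaussians (Kume and Wood, 2005), with the spectral shift given by the saddle point of Onatski et al. (2013). We remove outlying eigenvalues by a Hubbard–Stratonovich step, as in Koehler, Lee and Risteski (2022). Garber, Shamir and Srebro (2017) precondition distributed PCA with a subsample that approximates the covariance. Our subsample is too small even to reveal the spike.

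### 1.4 Notational Convention and Paper Organization

Write $\ell=\log d$ and $\beta=\theta/(1+\theta)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. Limits are as $d\to\infty$, and inequalities are asserted for large $d$. Positive constants $C,c$ depend only on $\theta$ and the margin $\varepsilon$ below. We write $x\lesssim y$ if $x\le\Lambda^Cy$, where $\Lambda=d^{o(1)}$ is defined in Section 2.2.

Section 2 gives the model, Section 3 the algorithm, and Section 4 the results. Section 5 proves the lower bound. The appendices prove the lemmas and the upper bound, and Appendix C states the standard facts (F1)–(F6) that we use.

## 2 Problem Formulation and System Model

### 2.1 Data Model

**[A1]** *(Spiked covariance)* The number $\theta>0$ is fixed and known, and $q$ is uniform on the unit sphere of $\mathbb R^d$. Given $q$, the samples $x_1,x_2,\dots$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma=I+\theta qq^{\mathsf T}$.

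The error of a unit estimate $\hat v$ formed from $T$ samples is $\Psi_T=1-\langle\hat v,q\rangle^2$. A protocol achieves *weak recovery* if $\mathbb P(\Psi_T\le1-\gamma)\to1$ for some fixed $\gamma>0$.

**Remark 1.** Raja and Bajwa assume bounded samples. Conditioning each sample on $\|x\|^2\le2d$ preserves the principal eigenvector and changes the eigengap by $o(1)$. It changes the law of $T$ samples by at most $Te^{-cd}$ in total variation. Our lower bounds therefore also hold under their assumptions.

### 2.2 System Model

We pool the resources of all nodes, which only strengthens a lower bound. Fix an integer $\Lambda$ with $\ell^2\le\Lambda\le d^{o(1)}$.

**Definition 1** (Sum protocol). A protocol has a *public record*, initially an independent random seed, and a *private store* of $\Lambda$ vectors, initially zero. It processes $x_t$ in two steps.

1. It appends a message of $\Lambda$ bits to the record. The message is any measurable function of the record, the store, and $x_t$.
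2. A fixed decoding rule turns the message into the coefficients of some linear combinations of $x_t$ and the stored vectors. Of these, $\Lambda$ become the new store. Any others are appended exactly to the record, and each counts as one *vector sum*.

The estimate is any function of the final record and store. The protocol *obeys* a deterministic nondecreasing schedule $\kappa$ if it uses at most $\kappa(t)$ sums on the first $t$ samples.

The record has unlimited size, and computation is free. DM-Krasulina fits the definition for every mini-batch size and step-size rule, once the weights $\langle x_i,v\rangle$ are rounded to finite precision. It needs one stored vector, the running total. The definition also allows clipping, sample selection, stale iterates, and $d^{o(1)}$ local iterates or buffered samples.

Some restriction on private resources is necessary. Without one, a node could run batch PCA alone and publish only the answer.

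For the upper bound only, we assume the schedule is not extremely sparse.

**[A2]** *(Schedule)* We have $\kappa(0)=0$, the increments of $\kappa$ lie in $\{0,1\}$, and $\kappa(\lceil\sigma d\ell\rceil)/\ell\to\infty$ for each fixed $\sigma>0$.

The quantity that governs our results is

$$\Phi(T)=\frac1{\log d}\sum_{t=1}^T\frac{\theta^2}{d-\theta^2\kappa(t)},\qquad\text{defined when }\kappa(T)<d/\theta^2. \tag{1}$$

## 3 Proposed Distributed Stochastic Algorithm

For a public unit vector $v$ and the next $n$ samples, let

$$y(v,n)=\sum_{i=1}^n\langle x_i,v\rangle x_i-nv.$$

This takes one stored vector and one sum. To comply with Definition 1, we clip the weights to $[-d,d]$ and round them to multiples of $d^{-10}$. A *power step* replaces $v$ by $y(v,n)/\|y(v,n)\|$.

Given published samples $z_1,\dots,z_k$, put

$$\widetilde Q_k=(d+\theta k)I-\beta\sum_{j\le k}z_jz_j^{\mathsf T}. \tag{2}$$

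**Algorithm 1: Preconditioned distributed Krasulina (PD-Krasulina)**

*Input:* a schedule $\kappa$, a target $\phi\in(0,1)$, and a small $\sigma>0$. Let $T_1$ be the first time that $\Phi(T_1)\ge\phi$.

*Throughout:* reserve the first $\lceil\ell/\sigma^2\rceil$ allowed sums for the steps below. At every later increase of $\kappa$, publish the current sample.

1. *Initial epoch.* Draw $v$ uniformly, and take one power step with $n=\lceil\sigma d\ell\rceil$.
2. *Intermediate epoch.* With $n=\lceil\sigma d\rceil$, repeat the following step as long as it ends by time $T_1$:
$$v\leftarrow v+\theta\,\widetilde Q_k^{-1}(I-vv^{\mathsf T})\,y(v,n),\qquad v\leftarrow v/\|v\|.$$
Here $k$ counts the samples published before the step begins.
3. *Final epoch (optional).* Take $\lceil\sqrt\sigma\,\ell\rceil$ power steps with $n=\lceil5(1+\theta)d/\theta^2\rceil$, and then one with $n=\lceil\sigma d\ell\rceil$.

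When $k=0$, the intermediate step is DM-Krasulina with step size $\theta n/d$. When $k>0$, it amplifies the directions in which the published samples have large variance. The nodes do $O(d)$ work per sample. The coordinator stores a $d\times d$ matrix and solves $O(\log d)$ linear systems.

## 4 Convergence Thresholds of Sum Protocols

### 4.1 General Schedules

**Theorem 1.** Assume [A1], and fix $\varepsilon,\phi\in(0,1)$ and $\eta>0$. Suppose that $\kappa(T)\le(1-\varepsilon)d/\theta^2$ and $\Phi(T)\le\phi$. Then, uniformly over sum protocols that obey $\kappa$,
$$\mathbb P\big(1-\Psi_T>d^{-1+\phi+\eta}\big)\to0.$$

**Theorem 2.** Assume [A1] and [A2], and fix $\varepsilon,\phi\in(0,1)$ and $\eta>0$. Each of the following is achieved by a sum protocol that obeys $\kappa$.

(i) If $\kappa(T)\le(1-\varepsilon)d/\theta^2$ and $\Phi(T)\ge\phi$, then $\mathbb P(1-\Psi_T\ge d^{-1+\phi-\eta})\to1$.

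(ii) If $\kappa(T)\le(1-\varepsilon)d/\theta^2$ and $\Phi(T)\ge1+\eta$, then $\Psi_T\to0$ in probability.

(iii) If $\kappa(T)\ge(1+\varepsilon)d/\theta^2$, then weak recovery holds.

Parts (i) and (ii) use Algorithm 1 and are proved in Appendix B. Part (iii) is the classical result (F6), applied to published samples.

**Discussion.** A random guess has squared correlation of order $1/d$. After $k$ sums, each further sample multiplies the best achievable value by about $1+\theta^2/(d-\theta^2k)$. Only the number of earlier sums enters this rate. To leading order, a carefully weighted sum of many samples raises it no more than one raw sample does.

### 4.2 Constant Rates and Fixed Budgets

Call $T^*$ a *sharp threshold* if two statements hold for every fixed $\gamma\in(0,1)$. With $T\le(1-\gamma)T^*$, every protocol has $\Psi_T\to1$ in probability. With $T\ge(1+\gamma)T^*$, some protocol achieves weak recovery.

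**Corollary 1.** For $\kappa(t)=\lfloor t/B\rfloor$ with $1\le B=o(d)$, the sharp threshold is
$$T^*(B)=\frac d{\theta^2}\,B\big(1-d^{-1/B}\big).$$

*Proof.* Assumption [A2] holds. The function $F(T)=-B\log(1-\theta^2T/(Bd))$ is convex, with $F(0)=0$ and $F(T^*)=\ell$. Whenever $\theta^2T/(Bd)$ is bounded away from one, comparing (1) with an integral gives $\ell\,\Phi(T)=(1+o(1))F(T)$.

If $T\le(1-\gamma)T^*$, then $\kappa(T)\le(1-\gamma)d/\theta^2$ and $F(T)\le(1-\gamma)\ell$. Theorem 1 applies.

Now let $T\ge(1+\gamma)T^*$. If $(1+\gamma)(1-d^{-1/B})\ge1+\gamma/4$, use Theorem 2(iii). Otherwise $T'=(1+\gamma/4)T^*$ satisfies
$$\frac{\theta^2T'}{Bd}\le\frac{(1+\gamma/4)^2}{1+\gamma}<1,\qquad F(T')\ge(1+\gamma/4)\ell,$$
and Theorem 2(ii) applies at time $\lfloor T'\rfloor$. ∎

**Discussion.** The corollary answers three questions about the setting of Raja and Bajwa.

*Speed-up.* With one sample per node and one sum per iteration, $N$ nodes need $(d/\theta^2)(1-d^{-1/N})$ iterations. Relative to the best single-node protocol, the speed-up is asymptotically $1/(1-d^{-1/N})$. It tends to one for $N=o(\log d)$, and is asymptotic to $N/\log d$ for $N\gg\log d$. This does not contradict their linear speed-up, which concerns $t\to\infty$.

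*Mini-batch size.* Suppose $T=s\,d\log d/\theta^2$. For $s<1$, the largest usable mini-batch is asymptotic to $w\log d$, where $w(1-e^{-1/w})=s$. For $s>1$, every $B=o(d)$ is usable. The limit thus jumps from logarithmic to nearly linear in $d$ at $s=1$.

*Time.* Let samples arrive at rate $R_s$, let each node process them at rate $R_p$, and let sums complete at rate $R_c$. Samples are then admitted at rate $R=\min(R_s,NR_p)$, and the rest are discarded. If $1\le R/R_c=o(d)$, the minimum time to weak recovery is asymptotic to
$$\frac{d}{\theta^2R_c}\big(1-d^{-R_c/R}\big).$$

**Corollary 2.** Suppose $K$ sums may be used at any times, where $\ell\ll K\le(1-\varepsilon)d/\theta^2$. The sharp threshold is given by
$$\frac{T^*}{\log d}+K=\frac d{\theta^2}.$$

*Proof.* Use $\kappa\equiv K$ in Theorem 1 and $\kappa(t)=\min(t,K)$ in Theorem 2(ii). In both cases $\ell\,\Phi(T)=\theta^2T/(d-\theta^2K)+O(1)$. ∎

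## 5 Proof of the Main Result

We divide the stream into epochs of about $\sigma d$ samples. At the start of an epoch, we compare the posterior of $q$ with a Gaussian conditioned on the sphere, whose spectrum is controlled by the number of sums. We then show that even *all* the samples of the epoch enlarge its centre by only a small factor.

### 5.1 Reference Laws

Let $\bar K=\lfloor(1-\varepsilon/2)d/\theta^2\rfloor$.

**Lemma 1.** Let $z_1,z_2,\dots$ be independent $\mathcal N(0,\Sigma)$ vectors. There is a constant $c_0\in(0,1/2]$ such that, with probability $1-o(1)$ and uniformly in $k\le\bar K$,
$$\widetilde Q_k\succeq2c_0dI,\qquad\operatorname{tr}\widetilde Q_k^{-1}=1+o(1),$$
$$\operatorname{tr}\widetilde Q_k^{-2}=\frac{1+o(1)}{d-\theta^2k},\qquad q^{\mathsf T}\widetilde Q_k^{-1}q=\frac{1+o(1)}{d-\theta^2k}.$$

Let $\mathrm{FB}(Q,h)$ be the law on the unit sphere with density proportional to $\exp(-\frac12u^{\mathsf T}Qu+h^{\mathsf T}u)$. Its *centre* is $p=Q^{-1}h$. Put $c_1=c_0/(1+2\theta)$. For a fixed $0<\delta\le\min(1/12,c_1/10)$, call this law *$\delta$-regular* if
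$$c_1dI\preceq Q\preceq d^2I,\qquad|\operatorname{tr}Q^{-1}-1|\le\delta,\qquad\|p\|^2\le\delta.$$

**Lemma 2** (Concentration). If $\nu$ is $\delta$-regular with centre $p$, then for every matrix $H$ with $\|H\|\le1$ and every $y\ge0$,
$$\nu\Big(\|H(u-p)\|>C\delta\|p\|+C\|H\|_F/\sqrt d+y\Big)\le d^3e^{-cdy^2}.$$

**Lemma 3** (One epoch with all data). Fix a sufficiently small $\sigma>0$. Let $q\sim\mathrm{FB}(Q,h)$, where this law is $\sigma^{3/2}$-regular and $c_0dI\preceq Q\preceq d^{3/2}I$. Given $q$, let $X$ have $n\le\sigma d$ independent $\mathcal N(0,\Sigma)$ rows. The law of $q$ given $X$ is
$$\nu'=\mathrm{FB}(Q+\theta nI-\beta X^{\mathsf T}X,\;h).$$
With probability at least $1-e^{-c\sigma^2d}$, it is $C\sigma^{3/2}$-regular and its centre satisfies
$$\|p'\|^2\le\big(1+\theta^2n\operatorname{tr}Q^{-2}+C\sigma^{3/2}\big)\|p\|^2.$$

The next lemma handles arbitrary messages. Let $P_u$ denote the law of a matrix with independent $\mathcal N(0,I+\theta uu^{\mathsf T})$ rows, so that $P_0$ is standard Gaussian.

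**Lemma 4** (Short messages have nearly quadratic log-likelihoods). Let $\mathcal A\subseteq\mathbb R^{b'\times d}$, with $b'\lesssim1$ and $\log(1/P_0(\mathcal A))\lesssim1$. There is a symmetric matrix $W$ with $\|W\|_F\lesssim1$ such that
$$e(u)=\log\frac{P_u(\mathcal A)}{P_0(\mathcal A)}-\frac12u^{\mathsf T}Wu$$
has the following property. For fixed $\eta>0$, every $m\in[d^{-1+\eta},d^{-\eta}]$, and every regular $\nu$ with $\|p\|^2\lesssim m$,
$$\nu\big(|e|>m\,d^{-\eta/3}\big)\le e^{-dm}.$$

### 5.2 The Posterior of a Sum Protocol

Fix the seed, so that the protocol is deterministic. Since $\Phi(T)\le1$, we have $T\le d\ell/\theta^2$. Cut the stream into blocks of $b=\Lambda^2$ samples, the last possibly shorter. There are at most $d$ blocks.

Publish the whole store after each block. This costs at most $T/\Lambda+\Lambda=o(d)$ additional sums.

Let $X_s$ be the matrix whose rows are the samples of block $s$. The messages of this block form a string $\mathsf m_s$ of at most $b\Lambda$ bits, which is a function of $X_s$ and the earlier record. Every vector published in the block equals $X_s^{\mathsf T}w$ plus a known vector, with $w$ determined by $\mathsf m_s$. Let the columns of $U_s$ be an orthonormal basis for the span of these weights, and let $U_s^\perp$ complete it.

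The block thus reveals exactly $(\mathsf m_s,U_s^{\mathsf T}X_s)$. Let $\mathcal A_s$ be the set of values of $(U_s^\perp)^{\mathsf T}X_s$ that produce $\mathsf m_s$ when combined with the revealed rows.

For a fixed message, the matrices $U_s^{\mathsf T}X_s$ and $(U_s^\perp)^{\mathsf T}X_s$ are independent under $P_u$. Hence, at the end of a block, the posterior density of $q$ is proportional to
$$\exp\big(\tfrac\beta2\|Zu\|^2\big)\prod_sP_u(\mathcal A_s). \tag{3}$$
Here $Z$ stacks all revealed rows. At time $t$ it has $k\le\kappa(t)+o(d)\le\bar K$ rows.

When Lemma 4 applies to the sets $\mathcal A_s$, let $W_s$ and $e_s$ be the resulting matrices and errors. Define
$$Q^\circ=(d+\theta k)I-\beta Z^{\mathsf T}Z-\sum_sW_s,\qquad\Gamma=(c_0dI-Q^\circ)_+,\qquad Q=Q^\circ+\Gamma.$$
Thus $Q$ is obtained by raising to $c_0d$ every eigenvalue of $Q^\circ$ below that level.

**Lemma 5.** Fix $\sigma>0$. There are deterministic $\Lambda_1,\Lambda_2\lesssim1$ such that, with probability $1-o(1)$, the following hold at the end time $t$ of every block.

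(a) $P_0(\mathcal A_s)\ge e^{-\Lambda_1}$ for all blocks so far.

(b) $\operatorname{rank}\Gamma\le\Lambda_2$ and $\|\Gamma\|\le\Lambda_2d$.

(c) $c_0dI\preceq Q\preceq d^{3/2}I$, $\;|\operatorname{tr}Q^{-1}-1|\le\sigma^{3/2}$, and $\operatorname{tr}Q^{-2}\le(1+\sigma)/(d-\theta^2\kappa(t))$.

Call a record *tame* if it satisfies (a)–(c). This property depends only on the record.

### 5.3 Induction over Epochs

*Proof of Theorem 1.* We may assume $3\eta\le1-\phi$ and prove the claim with $2\eta$ in place of $\eta$.

Group the blocks into $J\le C\ell/\sigma$ epochs. Epoch $i$ starts at time $t_i$ and has $n_i\le\sigma d$ samples, for $0\le i<J$, and $t_J=T$. For a large constant $C_2$ independent of $\sigma$, set
$$m_0=d^{-1+\eta},\qquad m_{i+1}=m_i\Big(1+\frac{\theta^2n_i}{d-\theta^2\kappa(t_i)}+C_2\sigma^{3/2}\Big).$$
Since $\kappa$ is nondecreasing, a small enough fixed $\sigma$ gives
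$$m_J\le d^{-1+\eta+\phi+C\sqrt\sigma}\le d^{-1+\phi+2\eta}\le d^{-\eta}.$$

For $i<J$, let $\Pi_i$ project onto $\operatorname{range}\Gamma+Q^{-1}\operatorname{range}\Gamma$, computed from a tame record at time $t_i$. Let $\Pi_J=\hat v\hat v^{\mathsf T}$. Let $\mathcal E_i$ be the event that the record at time $t_i$ is tame and
$$\|\Pi_iq\|^2\le m_i,\qquad|e_s(q)|\le m_id^{-\eta/3}\ \text{ for all earlier blocks }s.$$
The event $\mathcal E_0$ is certain, because initially $Q=dI$ and $\Gamma=0$. By Lemma 5, it suffices to prove
$$\mathbb P\big(\mathcal E_i\cap\{\text{tame at }t_{i+1}\}\cap\mathcal E_{i+1}^c\big)\le1/d. \tag{4}$$

*Step 1: Change of measure.* Fix a tame record at time $t_i$. Introduce the auxiliary observation
$$h=\Gamma q+\Gamma^{1/2}g,\qquad g\sim\mathcal N(0,I),$$
with $g$ independent of everything else. The protocol does not see $h$. By (3), the posterior $\pi$ given the record and $h$ satisfies
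$$d\pi\propto e^{E(u)}\,d\nu,\qquad\nu=\mathrm{FB}(Q,h),\qquad E=\sum_se_s.$$

Except with probability $e^{-cdm_i}$, we have $\|\Pi_ig\|^2\le dm_i$. On $\mathcal E_i$, the centre $p=Q^{-1}h$ then satisfies $\|p\|\le C\Lambda_2\sqrt{m_i}$. Fix any $h$ for which this last bound holds. The law $\nu$ is then $\sigma^{3/2}$-regular.

Put $\Delta=m_id^{1-\eta/3}$. Lemma 4 and a union bound give $\nu(|E|\le\Delta)\ge1/2$. Therefore
$$\pi\le2e^{2\Delta}\nu\quad\text{on }\{|E|\le\Delta\}.$$
Let $\mathbb P^\nu$ be the law obtained by drawing $q$ from $\nu$ and running the next epoch. Since $|E(q)|\le\Delta$ on $\mathcal E_i$, every event $\mathcal B$ satisfies
$$\mathbb P(\mathcal B\cap\mathcal E_i\mid\text{record},h)\le2e^{2\Delta}\,\mathbb P^\nu(\mathcal B). \tag{5}$$
Call $\mathcal B$ *negligible* if $\mathbb P^\nu(\mathcal B)\le d^4e^{-c\sigma^3dm_i}$. Because $\Delta=o(dm_i)$ and $dm_i\ge d^\eta$, the right side of (5) is then $o(1/d)$.

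*Step 2: The centre is small.* Apply Lemma 2 with $H=\Pi_i$ and $y=\sigma^{3/2}\sqrt{m_i}$. Outside a negligible event,
$$\|\Pi_i(q-p)\|\le C\sigma^{3/2}\big(\|p\|+\sqrt{m_i}\big).$$
Since $h\in\operatorname{range}\Gamma$, we have $\Pi_ip=p$. On $\mathcal E_i$ it follows that
$$\|p\|^2\le(1+C\sigma^{3/2})\,m_i. \tag{6}$$

*Step 3: Reveal the whole epoch.* Let $X$ contain its samples. By Lemma 3, outside a negligible event, the law $\nu'$ of $q$ given $X$ under $\mathbb P^\nu$ is $C\sigma^{3/2}$-regular, and
$$\|p'\|^2\le\Big(1+\frac{\theta^2n_i}{d-\theta^2\kappa(t_i)}+C\sigma^{3/2}\Big)\|p\|^2. \tag{7}$$
The record at time $t_{i+1}$ is a function of $X$ and the fixed earlier record. If it is tame, we may therefore apply Lemmas 2 and 4 to $\nu'$, with $\Pi_{i+1}$ and the new sets $\mathcal A_s$ held fixed. Outside a negligible event, they give $|e_s(q)|\le m_id^{-\eta/3}$ for every new block, and
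$$\|\Pi_{i+1}q\|\le(1+C\sigma^{3/2})\|p'\|+C\sigma^{3/2}\sqrt{m_i}. \tag{8}$$

For large enough $C_2$, inequalities (6)–(8) imply $\|\Pi_{i+1}q\|^2\le m_{i+1}$. This proves (4). Summing over the epochs shows that $1-\Psi_T\le m_J$ with probability $1-o(1)$. No bound depends on the protocol or its seed. ∎

## 6 Conclusion

We determined when weak recovery first becomes possible for a network that communicates through vector sums. With one sum per $B\gg\log d$ samples, no sum protocol beats $d\log d/\theta^2$ samples. With more frequent sums, the gain is exactly the one obtained by preconditioning Krasulina's direction with published samples.

The results are first-order asymptotics for a fixed spike strength, and we report no finite-dimensional experiments. The lower bound allows arbitrary short messages, but the $d$-dimensional messages must be linear combinations of samples. We do not treat arbitrary messages of order $d$ bits.

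## Appendix A Proofs of Lemmas for the Lower Bound

### A.1 Proof of Lemma 1

The case $k=0$ is exact. Next take $k=\lfloor\alpha d\rfloor$, with fixed $0<\alpha\le(1-\varepsilon/4)/\theta^2$, and put $\lambda=d+\theta k$. In a basis beginning with $q$, the data matrix is $[g,\,Y]$. Here $g\sim\mathcal N(0,(1+\theta)I_k)$ is independent of the standard Gaussian matrix $Y$.

At $x=(1+\alpha\theta)/\beta$, the equation in (F4) has the solution $s=\beta$. It lies on the stated branch because $\alpha\theta^2<1$. Hence $G=(\lambda I-\beta Y^{\mathsf T}Y)^{-1}$ is positive definite, has norm $O(1/d)$, and satisfies
$$\operatorname{tr}G\to\frac s\beta=1,\qquad d\operatorname{tr}G^2\to-\frac{s'(x)}{\beta^2}=\frac1{1-\alpha\theta^2}.$$
The Schur complement formula and (F2) give, with probability $1-o(1)$,
$$\begin{aligned}\frac1{q^{\mathsf T}\widetilde Q_k^{-1}q}&=\lambda-\beta\|g\|^2-\beta^2g^{\mathsf T}YGY^{\mathsf T}g\\&=d-\theta(\lambda\operatorname{tr}G-d)+o(d)=d-\theta^2k+o(d).\end{aligned}$$
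By block inversion, $\widetilde Q_k^{-1}$ equals $0\oplus G$ plus a positive rank-one matrix of norm $O(1/d)$. This proves all four claims at $k$, with constants uniform in $\alpha$.

Apply this result on a grid with spacing $\omega d$. Between consecutive grid points $k_-\le k\le k_+$,
$$\widetilde Q_{k_+}-\theta(k_+-k_-)I\preceq\widetilde Q_k\preceq\widetilde Q_{k_-}+\theta(k_+-k_-)I.$$
The three functionals in the lemma are monotone in the semidefinite order. Letting $\omega\to0$ gives uniformity. ∎

### A.2 Proof of Lemma 2

For $|\lambda|\le5\delta d$, let $G_\lambda=(Q+\lambda I)^{-1}$, $p_\lambda=G_\lambda h$, and $V_\lambda\sim\mathcal N(p_\lambda,G_\lambda)$. Then $\|G_\lambda\|\le C/d$ and $\|p_\lambda-p\|\le C\delta\|p\|$.

The function $f(\lambda)=\operatorname{tr}G_\lambda$ satisfies $(1/f)'\ge1/d$, by Cauchy–Schwarz. Consequently $\mathbb E\|V_\lambda\|^2$ is at most $1-2\delta$ at $\lambda=5\delta d$, and at least $1+3\delta$ at $\lambda=-5\delta d$. The variance of $\|V_\lambda\|^2$ is $O(1/d)$. By continuity, some $\lambda$ in the interval has $\mathbb P(\|V_\lambda\|\le1)=1/2$.

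Fix this $\lambda$ and write $V=V_\lambda$. By (F1), the event $\mathcal S=\{1<\|V\|\le1+d^{-2}\}$ has probability at least $d^{-2}/3$.

Given $\|V\|=r$, the direction $V/r$ has density proportional to $\exp(-\frac12r^2u^{\mathsf T}Qu+rh^{\mathsf T}u)$. Since $\|Q\|,\|h\|\le d^2$, on $\mathcal S$ this exponent differs from its value at $r=1$ by at most $3$. Thus, for every set $\mathcal B$,
$$\nu(\mathcal B)\le3e^6d^2\,\mathbb P\big(V/\|V\|\in\mathcal B,\ \mathcal S\big).$$
On $\mathcal S$, the vector $V/\|V\|$ is within $d^{-2}$ of $V$. Finally, $\|H(V-p_\lambda)\|$ has mean at most $C\|H\|_F/\sqrt d$ and is a $C/\sqrt d$-Lipschitz function of a standard Gaussian vector. Fact (F1) completes the proof. ∎

### A.3 Proof of Lemma 3

The likelihood is proportional to $\exp(\beta\|Xu\|^2/2)$, and adding a multiple of $I$ to $Q$ does not change a law on the sphere. This gives the formula for $\nu'$.

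Put $G=Q^{-1}$, $G_1=(Q+\theta nI)^{-1}$, and $p_1=G_1h=p-\theta nG_1p$. Then $\|G_1-G\|\le C\sigma/d$ and $\|p_1-p\|\le C\sigma\|p\|$.

Apply (F2) on a $1/4$-net of the unit sphere of $\mathbb R^n$, which has at most $9^n$ points. Outside probability $e^{-c\sigma d}$, in spectral norm,
$$XG_1X^{\mathsf T}=I+O(\sqrt\sigma),\qquad XG_1^2X^{\mathsf T}=(\operatorname{tr}G^2)I+O(\sqrt\sigma/d). \tag{9}$$
Lemma 2 gives $|\langle p_1,q\rangle|\le\sqrt\sigma\|p_1\|$ outside probability $e^{-c\sigma d}$. Using (F2) again, outside probability $e^{-c\sigma^2d}$,
$$\begin{aligned}\|Xp_1\|^2&\le(n+C\sigma^{3/2}d)\|p\|^2,\\ \langle XG_1p_1,Xp_1\rangle&=n\,p_1^{\mathsf T}G_1p_1+O(\sigma^{3/2})\|p\|^2.\end{aligned} \tag{10}$$
On the same event we may also assume $\|XG_1p_1\|^2\le C\sigma\|p\|^2/d$.

By (9), the matrix $M=\beta(I-\beta XG_1X^{\mathsf T})^{-1}$ equals $\theta I+O(\sqrt\sigma)$. Woodbury's identity gives the new inverse matrix and centre:
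$$G'=G_1+G_1X^{\mathsf T}MXG_1,\qquad p'=p_1+G_1X^{\mathsf T}MXp_1.$$
Thus $0\prec G'\preceq(1+2\theta)I/(c_0d)$. Clearly $(G')^{-1}\preceq d^2I$. Moreover,
$$\operatorname{tr}G'=\big(\operatorname{tr}G-\theta n\operatorname{tr}G^2\big)+\theta n\operatorname{tr}G^2+O(\sigma^{3/2})=1+O(\sigma^{3/2}).$$
By (9) and (10), the three terms of $\|p'\|^2$ satisfy
$$\begin{aligned}\|p_1\|^2&=\|p\|^2-2\theta n\,p_1^{\mathsf T}G_1p_1+O(\sigma^2)\|p\|^2,\\2\langle XG_1p_1,MXp_1\rangle&=2\theta n\,p_1^{\mathsf T}G_1p_1+O(\sigma^{3/2})\|p\|^2,\\\|G_1X^{\mathsf T}MXp_1\|^2&\le\big(\theta^2n\operatorname{tr}G^2+C\sigma^{3/2}\big)\|p\|^2.\end{aligned}$$
Adding them proves the bound on the centre, and with it regularity. ∎

### A.4 Proof of Lemma 4

*Expansion.* Choose $L\lesssim1$ that is at least $b'$, $\ell^2$, and $\log(1/P_0(\mathcal A))$. Put $f=\mathbf 1_{\mathcal A}/P_0(\mathcal A)$. For independent standard Gaussians $Y\in\mathbb R^{b'\times d}$ and $g\in\mathbb R^{b'}$,
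$$R(u):=\frac{P_u(\mathcal A)}{P_0(\mathcal A)}=\mathbb Ef\big(Y+\sqrt\theta\,gu^{\mathsf T}\big).$$
Replace $g$ by zero when $\|g\|^2>10L$. This event has probability at most $e^{-2L}$, so $R$ changes by at most $e^{-L}$.

For a fixed matrix $D$, the Hermite expansion gives
$$\mathbb Ef(Y+D)=\sum_{k\ge0}\frac{\langle F_k,D^{\otimes k}\rangle}{\sqrt{k!}},$$
where $\|F_k\|_F$ is the $L^2$ norm of the degree-$k$ component of $f$. Fact (F3) with $\rho^2=1/L$ gives $\|F_k\|_F\le eL^{k/2}$.

Average over the truncated $g$. Odd terms vanish by symmetry, so for unit $u$,
$$R(u)=1+\langle S_2,u^{\otimes2}\rangle+\varrho(u)+O(e^{-L}),\qquad\varrho(u)=\sum_{k\ge4\text{ even}}\langle S_k,u^{\otimes k}\rangle,$$
with $\|S_k\|_F\le(CL)^k/\sqrt{k!}$. Set $W=2S_2$. We claim that
$$|e(u)|\lesssim|\varrho(u)|+\langle S_2,u^{\otimes2}\rangle^2+e^{-L}. \tag{11}$$
If the right side is smaller than a suitable constant, this follows by expanding the logarithm. Otherwise it follows from $(1+\theta)^{-b'/2}\le R\le e^L$ and $\|S_2\|_F\lesssim1$.

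*Moments on a bad set.* Suppose that $\{|e|>md^{-\eta/3}\}$ has $\nu$-measure greater than $e^{-dm}$. It has a subset of measure at least $e^{-dm}/2$ on which $\varrho$ has one sign. Let $\mu$ be $\nu$ conditioned on this subset. By Lemma 2, there is $\bar m\lesssim m$ such that, whenever $\|H\|\le1$,
$$\mu\big(\|Hu\|>\sqrt{\bar m}+C\|H\|_F/\sqrt d+y\big)\le e^{-cdy^2}. \tag{12}$$

Let $u,u'$ be independent draws from $\mu$, and put $M_k=\mathbb E_\mu u^{\otimes k}$. Then $\|M_k\|_F^2=\mathbb E\langle u,u'\rangle^k$. Applying (12) with $H=u'^{\mathsf T}$ gives
$$\|M_k\|_F\le(\Lambda^Ckm)^{k/4},$$
with $C$ independent of $k$. Since $k^{k/4}\le\sqrt{k!}$ and $m\le d^{-\eta}$, summing a geometric series gives
$$\sum_{k\ge6}\|S_k\|_F\|M_k\|_F\lesssim m^{3/2}\le md^{-\eta/2}. \tag{13}$$

The term $k=4$ needs a better estimate. Take $H=(M_2/\|M_2\|_F)^{1/2}$, for which $\|H\|\le1$ and $\|H\|_F^2\le\sqrt d$. By (12),
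$$\|M_2\|_F=\mathbb E_\mu\|Hu\|^2\lesssim m+d^{-1/2}.$$
Hence $\mathbb E\langle u,u'\rangle^2\lesssim m^2+1/d\le2md^{-\eta}$. Also, by (12), $\langle u,u'\rangle^2\lesssim m$ outside probability $e^{-cdm}$. Together these give
$$\|M_4\|_F^2=\mathbb E\langle u,u'\rangle^4\lesssim m^2d^{-\eta}. \tag{14}$$

Because $\varrho$ has one sign under $\mu$, inequalities (13) and (14) give $\mathbb E_\mu|\varrho|=|\mathbb E_\mu\varrho|\lesssim md^{-\eta/2}$. Likewise,
$$\mathbb E_\mu\langle S_2,u^{\otimes2}\rangle^2\le\|S_2\|_F^2\|M_4\|_F\lesssim md^{-\eta/2}.$$
By (11), $\mathbb E_\mu|e|\lesssim md^{-\eta/2}$. This contradicts $|e|>md^{-\eta/3}$ under $\mu$. ∎

### A.5 Proof of Lemma 5

Condition on $q$.

*Part (a).* Given the past, fix a possible value of $\mathsf m_s$. The probability that this value occurs and $P_q(\mathcal A_s)\le y$ is at most $y$, as one sees by conditioning on the rows that this value would reveal. Take $y=2^{-b\Lambda}d^{-2}$. A union bound gives $P_q(\mathcal A_s)>y$ for all blocks, with probability at least $1-1/d$.

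For fixed $r\in(1,1/\beta)$, the density $dP_q/dP_0$ has $L^r(P_0)$ norm at most $e^{Cb}$. Hölder's inequality gives $P_q(\mathcal A_s)\le e^{Cb}P_0(\mathcal A_s)^{1-1/r}$, which proves (a).

*Parts (b) and (c).* Let $\mathcal R$ be the set of $\bar K\times d$ arrays that satisfy Lemma 1. It has $P_q$-measure at least $1/2$.

Fix an entire message sequence that obeys the schedule. Its weight matrices are deterministic. The rows that it would reveal, padded with fresh samples to $\bar K$ rows, therefore have law $P_q$. By (F1), their Frobenius distance from $\mathcal R$ exceeds $y$ with probability at most $e^{-y^2/(2+2\theta)}$.

There are at most $2^{\Lambda T}$ message sequences. Choose $y^2=(2+2\theta)(\Lambda T+d)\lesssim d$ and take a union bound. With probability at least $1-e^{-d}$, the padded array actually revealed is within distance $\lesssim\sqrt d$ of an array in $\mathcal R$.

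Form $\widetilde Q_k$ from this nearby array. Its spectral norm is $O(\sqrt d)$, because $\widetilde Q_{\bar K}\succ0$. Also $\sum_s\|W_s\|_F\lesssim d$. At every block end, therefore,
$$\|Q^\circ-\widetilde Q_k\|_F\lesssim d.$$
By (F5), the ordered eigenvalues of these matrices are at Euclidean distance $\lesssim d$. Those of $\widetilde Q_k$ lie in $[2c_0d,Cd]$. This proves (b) and the semidefinite bounds in (c).

Raising eigenvalues to $c_0d$ does not increase this distance. Cauchy–Schwarz then gives
$$|\operatorname{tr}Q^{-1}-\operatorname{tr}\widetilde Q_k^{-1}|\lesssim d^{-1/2},\qquad|\operatorname{tr}Q^{-2}-\operatorname{tr}\widetilde Q_k^{-2}|\lesssim d^{-3/2}.$$
Lemma 1 and $k\le\kappa(t)+o(d)$ complete the proof. ∎

## Appendix B Analysis of PD-Krasulina

**Lemma 6.** Fix unit vectors $v,f$ and a matrix $H$ with $\|H\|\le C\|H\|_F/\sqrt d$. Put $a=\langle v,q\rangle$, and let $\sqrt d\le n\le d\ell^2$. Without rounding, $y(v,n)=\theta na\,q+w$, where $\mathbb E\langle f,w\rangle^2\le Cn$. With probability at least $1-d^{-2}$,
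$$|\langle f,w\rangle|\le\ell\sqrt n,\qquad\|Hw\|^2=(1+o(1))(1+\theta a^2)\,n\|H\|_F^2.$$

*Proof.* Put $s^2=1+\theta a^2$. Conditioning on the weights $\langle x_i,v\rangle$ shows that $w$ has the law of
$$(\chi^2-n)\Sigma v+s\chi V.$$
Here $\chi^2$ is chi-squared with $n$ degrees of freedom, and $V\sim\mathcal N(0,\Sigma-\Sigma vv^{\mathsf T}\Sigma/s^2)$ is independent of it. The covariance of $V$ differs from $I$ by a bounded matrix of rank at most two. The claims follow from (F1) and (F2). ∎

*Proof of Theorem 2(i) and (ii).* For small $\sigma$, the steps use fewer than $\ell/\sigma^2$ sums. None is needed before time $\lceil\sigma d\ell\rceil$, so [A2] shows that the schedule is obeyed. With probability $1-o(1)$, rounding changes each vector $y(v,n)$ by at most $d^{-7}$. This is absorbed in the errors below.

*Initial epoch.* For the random start, $\sqrt d\,|a|$ is bounded above and away from zero in probability. By Lemma 6, the first power step multiplies $a^2$ by $(1+o(1))\theta^2\sigma\ell$ in probability. The resulting overlap $a_0$ therefore satisfies $\sqrt d\,|a_0|\to\infty$ in probability and $\mathbb P(a_0^2\le\ell^2/d)\to1$.

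*Intermediate epoch.* At step $j$, let $k_j$ be the number of published samples, and put
$$H_j=\widetilde Q_{k_j}^{-1}(I-vv^{\mathsf T}),\qquad\tau_j=\frac{\theta^2n}{d-\theta^2k_j}\in[\theta^2\sigma,C\sigma].$$
Given $q$, the matrix $H_j$ is independent of the samples in this step. As long as $a_j^2\le d^{-(1-\phi)/2}$, Lemmas 1 and 6 give, uniformly over the $O(\ell)$ steps,
$$\langle q,v+\theta H_jy\rangle=(1+\tau_j+o(1))a_j+\zeta_j,\qquad\|v+\theta H_jy\|^2=1+\tau_j+o(1).$$
Here $\zeta_j=\theta\langle H_j^{\mathsf T}q,w\rangle+O(d^{-7})$. The first term has conditional mean absolute value at most $C/\sqrt d$ whenever $\|H_j\|\le C/d$.

It follows that
$$a_{j+1}=g_j(a_j+\zeta_j'),\qquad g_j=\sqrt{1+\tau_j}+o(1)\ge1+c\sigma,\qquad|\zeta_j'|\le|\zeta_j|.$$
Markov's inequality shows that $\sum_j|\zeta_j|(1+c\sigma)^{-j}\le|a_0|/2$ with probability $1-o(1)$. On this event,
$$a_j^2=d^{-1+o(1)}\prod_{i<j}(1+\tau_i).$$
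The summands in (1) are nondecreasing and at most $C/d$. Comparing sums shows that the product over the whole epoch lies between $d^{\phi-C\sigma}$ and $d^{\phi+o(1)}$. The upper bound verifies the condition on $a_j$ by induction. The lower bound proves (i), for small $\sigma$.

*Final epoch.* For (ii), run the first two epochs with $\phi=1-\sigma$, which gives $a^2\ge d^{-C\sigma}$. Whenever $a^2\ge d^{-1/2}$, Lemma 6 shows that a power step produces an overlap $a_+$ with
$$\frac{a_+^2}{1-a_+^2}=\frac{(\theta na+\langle q,w\rangle)^2}{\|w\|^2-\langle q,w\rangle^2}=(1+o(1))\frac{\theta^2n\,a^2}{(1+\theta a^2)\,d}.$$
For $n=\lceil5(1+\theta)d/\theta^2\rceil$, this gives $a_+^2\ge\min(2a^2,1/2)$. After $\lceil\sqrt\sigma\,\ell\rceil$ steps we have $a^2\ge1/2$, and the last step makes $a_+^2\to1$.

This epoch uses at most $C\sqrt\sigma\,d\ell$ samples. Since $\Phi(T)\ge1+\eta$, at least $c\eta d\ell$ samples remain after $T_1$. A small enough $\sigma$ completes the proof. ∎

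## Appendix C Other Auxiliary Results

**(F1)** *Gaussian isoperimetry and concentration* (Ledoux, 2001). If a set has standard Gaussian measure at least $1/2$, its $y$-neighbourhood has measure at least $\mathbb P(\mathcal N(0,1)\le y)$. A $1$-Lipschitz function exceeds its mean by $y$ with probability at most $e^{-y^2/2}$.

**(F2)** *Hanson–Wright inequality* (Rudelson and Vershynin, 2013). For a standard Gaussian vector $g$,
$$\mathbb P\big(|g^{\mathsf T}Ag-\operatorname{tr}A|>y\big)\le2\exp\big(-c\min\{y^2/\|A\|_F^2,\ y/\|A\|\}\big).$$

**(F3)** *Hypercontractivity* (Janson, 1997). If $f_k$ are the Hermite components of $f$ and $0\le\rho\le1$, then $\sum_k\rho^{2k}\|f_k\|_2^2\le\|f\|_{1+\rho^2}^2$.

**(F4)** *Marchenko–Pastur law and its edge* (Bai and Silverstein, 2010). Let $Y$ be a standard Gaussian $k\times d$ matrix with $k/d\to\alpha>0$. In probability, $\|Y\|^2/d\to(1+\sqrt\alpha)^2$. For $x>(1+\sqrt\alpha)^2$, the quantity $d^{-1}\operatorname{tr}(xI-Y^{\mathsf T}Y/d)^{-1}$ converges, along with its derivative, to the solution $s(x)\in(0,1/(1+\sqrt\alpha))$ of
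$$x=\frac1s+\frac\alpha{1-s}.$$

**(F5)** *Hoffman–Wielandt inequality* (Bai and Silverstein, 2010). Symmetric matrices satisfy $\sum_i(\lambda_i(A)-\lambda_i(A'))^2\le\|A-A'\|_F^2$.

**(F6)** *Spiked sample eigenvector* (Paul, 2007; Benaych-Georges and Nadakuditi, 2012). With $k$ samples and $k/d\to\alpha>1/\theta^2$, the squared correlation of the top sample eigenvector with $q$ tends in probability to $(1-1/(\alpha\theta^2))/(1+1/(\alpha\theta))$.
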